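# A COMPONENTWISE ERROR BOUND FOR LINEAR INEQUALITIES AND LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a consistent system of linear inequalities and equalities satisfies Hoffman's error bound in the maximum norm, with constant $\mu$ and condition number $\nu$. We show that every approximate solution can be corrected so that each variable moves by at most $\mu$ times an average of the largest residuals near it. The weights of this average decrease by the factor $(\nu-1)/(\nu+1)$ with each step in the sparsity graph. No constraint qualification or rank condition is needed, $\mu$ may be the least constant for the given right-hand side, and the bound is attained for every $\nu>1$. The same factor is the exact threshold for weighted absolute and relative error bounds in monotonic norms. When the graph has polynomial growth, the Hoffman constants in all $\ell_s$-norms are comparable, with factors depending on the condition number but not on the size of the system. The componentwise bound also holds for optimal solutions of linear programs under changes of the right-hand side.

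AMS (MOS) Subject Classifications: 15A39, 90C05, 90C31, 65F35

Key Words: Linear inequalities, condition number, componentwise error, exponential decay

## SIGNIFICANCE AND EXPLANATION

Normwise error bounds allow one badly violated constraint to spoil every variable. We show that its effect need only be felt nearby, and that the condition number determines how far it can reach. The gain is largest for sparse models spread over many time periods or locations.

## 1. Introduction

For a nonsingular system of equations with matrix $E$, the condition number $\nu=\|E\|\,\|E^{-1}\|$ plays two roles. It bounds the relative error in terms of the relative residual. If $E$ is banded, it also governs the decay of the entries of $E^{-1}$ away from the diagonal. The second fact is due to Demko [7] and de Boor [3], and Demko, Moss and Smith [8] obtained the rate $(\nu-1)/(\nu+1)$ per band width in the Euclidean norm.

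Mangasarian [14] extended the first role to the system

$$Ax\le b,\qquad Cx=d. \tag{1}$$

Our aim is to extend the second. Let $S\subset R^n$ be the solution set of (1), assumed nonempty, and put

$$F=\begin{pmatrix}A\\ C\end{pmatrix},\qquad r(x)=\big((Ax-b)_+,\ |Cx-d|\big).$$

Call $\mu$ an *error constant* of (1) if for each $x$ there is a $p\in S$ with

$$\|x-p\|\le\mu\,\|r(x)\|. \tag{2}$$

Hoffman [9] proved that error constants exist. Theorem 1 of [14] gives an explicit one. Theorem 2 of [14] deduces, for monotonic norms and $r(0)\ne0$, that

$$\frac{\|x-p\|}{\|p\|}\le\nu\,\frac{\|r(x)\|}{\|r(0)\|},\qquad \nu=\mu\|F\|. \tag{3}$$

The least constant valid for all right-hand sides was characterized by Li [12] and by Peña, Vera and Zuluaga [16]. The least constant for one right-hand side was characterized by Azé and Corvellec [2] and Zălinescu [20]. Thus the constant in (2) cannot be improved further.

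We strengthen the inequality itself, for every error constant including the least one. Theorem 1 bounds each component of $x-p$ by nearby residuals, without increasing $\mu$. Theorem 2 gives weighted forms of (2) and (3) for all monotonic norms. Theorem 3 treats nearest points, Theorem 4 computes the condition number from small subsystems, and Section 3 concerns linear programs.

The closest decay result for inequality constraints known to us is that of Shin, Anitescu and Zavala [18]. It covers nonlinear programs, but it assumes linear independence of the active gradients and a second-order condition, and it applies near a reference solution. Our bounds are global and allow arbitrary degeneracy. They do not follow by applying [3, 7, 8] to active submatrices, which can be arbitrarily ill conditioned while $\nu$ stays bounded. The system $x_1\pm\varepsilon x_2\le0$ is an example.

Our proofs use conjugation by exponential weights, an idea of Combes and Thomas [6]. The additional step is to select a multiplier that still obeys the dual form of (2) after it has been reweighted. That dual form, stated for multipliers of least norm, is known; see Hu [10].

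We use the following notation. The vector of ones is $e$, the componentwise product is $\circ$, and $F_i$ is row $i$ of $F$. We assume that $F$ has at least one row and no zero row. All norms are monotonic, meaning that $|u|\le|v|$ implies $\|u\|\le\|v\|$. Dual norms are written $\|\cdot\|_*$, and matrix norms are subordinate. Given an error constant $\mu$, we fix any

$$\nu\ge\mu\|F\|\qquad\text{and set}\qquad\rho=\frac{\nu-1}{\nu+1}.$$

Since $r(x)\le|F(x-p)|$ for $p\in S$, we have $\nu\ge1$.

Two variables are *adjacent* if they occur in a common constraint. For a constraint $i$ and a variable $j$, let $\operatorname{dist}(i,j)$ be the least number of steps in this graph from $j$ to a variable occurring in $i$. For a nonnegative vector $r$ indexed by the constraints, define

$$[r]_j=(1-\rho)\sum_{t=0}^\infty\rho^t\max_{\operatorname{dist}(i,j)\le t}r_i. \tag{4}$$

An empty maximum is zero, $0^0=1$, and $\rho^\infty=0$. The weights in (4) sum to one, so $[r]_j\le\|r\|_\infty$.

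## 2. Componentwise Bound for a System of Inequalities and Equalities

The main result is the following.

**Theorem 1.** Let $\mu$ be an error constant of (1) for the $\infty$-norms. For each $x\in R^n$ there is a $p\in S$ such that

$$|x_j-p_j|\le\mu\,[r(x)]_j,\qquad j=1,\dots,n. \tag{5}$$

Moreover, let $\hat p_i$ be the largest $|p_l|$ among the variables of constraint $i$. Whenever $[r(0)]_j>0$,

$$\frac{|x_j-p_j|}{[\hat p]_j}\le\nu\,\frac{[r(x)]_j}{[r(0)]_j}. \tag{6}$$

**Remark 1.** Inequality (5) implies (2) with the same constant. If $x$ satisfies all constraints at distance less than $t$ from $j$, then (5) gives $|x_j-p_j|\le\mu\rho^t\|r(x)\|_\infty$. For a matrix without zero entries, (5) reduces to (2). Corollary 1 gives a version for such matrices.

The proof rests on two lemmas. We state the first for convex constraints, since this costs little.

**Lemma 1.** Let $\varphi_1,\dots,\varphi_m:R^n\to R$ be convex, let $S=\{x\mid\varphi(x)\le0\}$ be nonempty, and suppose (2) holds in the $\infty$-norms with $r=\varphi_+$. Let $x\in R^n$, $f\in R^m_+$ and $g\in R^n_+$ satisfy

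$$r_i(x)+\mu\sum_j|\xi_j|\,|g_j-f_i|\le f_i \tag{7}$$

for every $i$ and every subgradient $\xi$ of $\varphi_i$ at a point of $S$ where $\varphi_i=0$. Then some $p\in S$ satisfies $|x-p|\le\mu g$.

**Proof.** Adding the same positive number to all components of $f$ and $g$ preserves (7). Since $S$ is closed, we may therefore assume $g>0$. We may also assume $x\notin S$.

Let $p\in S$ minimize $\max_j|x_j-p_j|/g_j$, and let $\theta$ be the minimum. We must show $\theta\le\mu$. Separating $S$ from the open box with center $x$ and half-widths $\theta g$ gives a $u\ne0$ with

$$u^T(z-p)\le0\quad(z\in S),\qquad u^T(x-p)=\theta\,g^T|u|.$$

Let $I=\{i\mid\varphi_i(p)=0\}$. Let $K$ be the convex hull of $0$ and the sets $\partial\varphi_i(p)$, $i\in I$. This set is compact. Write $K^\circ=\{v\mid\xi^Tv\le1\text{ for all }\xi\in K\}$.

For $v\in K^\circ$ and $\tau\downarrow0$, the residual of $p+\tau v$ has norm at most $\tau+o(\tau)$. By (2) there are $z_\tau\in S$ such that $\delta_\tau=(p+\tau v-z_\tau)/\tau$ has norm at most $\mu+o(1)$. Every $\xi\in K\cup\{u\}$ satisfies $\xi^T(z_\tau-p)\le0$. Hence a cluster point $\delta$ of the $\delta_\tau$ satisfies

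$$\|\delta\|_\infty\le\mu,\qquad \xi^Tv\le\xi^T\delta\quad\text{for all }\xi\in K\cup\{u\}. \tag{8}$$

In particular $\gamma=\sup_{v\in K^\circ}u^Tv$ is finite. It is positive because $0$ is interior to $K^\circ$. By the bipolar theorem $u/\gamma\in K$, so

$$u=\sum_{i\in I}w_i\xi^i,\qquad \xi^i\in\partial\varphi_i(p),\quad w\ge0,\quad\sum_iw_i\le\gamma.$$

Given $\varepsilon>0$, choose $v\in K^\circ$ with $u^Tv\ge\gamma-\varepsilon$, and take $\delta$ as in (8). The numbers $\eta_i=1-(\xi^i)^Tv$ are nonnegative, and $\sum_i w_i\eta_i\le\varepsilon$. By convexity, (7) and (8),

$$(\xi^i)^T(x-p)\le r_i(x)\le f_i+\sum_j\xi^i_j(g_j-f_i)\delta_j\le f_i\eta_i+(\xi^i)^T(g\circ\delta).$$

Multiplying by $w_i$ and summing gives

$$\theta\,g^T|u|\le\varepsilon\|f\|_\infty+u^T(g\circ\delta)\le\varepsilon\|f\|_\infty+\mu\,g^T|u|.$$

Letting $\varepsilon\downarrow0$ proves $\theta\le\mu$. □

**Lemma 2.** Let $r\ge0$ and $g_j=[r]_j$. There is an $f\ge0$ such that

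$$r_i+\nu\,|g_j-f_i|\le f_i\quad\text{whenever variable $j$ occurs in constraint $i$.} \tag{9}$$

**Proof.** Write $r$ as a nonnegative combination of indicator vectors of nested sets. Because the sets are nested, each maximum in (4) is additive over this combination. Inequality (9) is preserved by nonnegative combinations of triples $(r,g,f)$. It therefore suffices to treat the indicator vector of a set $J$. In that case $g_j=\rho^{\operatorname{dist}(J,j)}$, where $\operatorname{dist}(J,j)=\min_{i\in J}\operatorname{dist}(i,j)$.

If $i\in J$, then $g_j=1$ for all variables of $i$, and we take $f_i=1$. If those variables are at infinite distance from $J$, we take $f_i=0$. In the remaining case $r_i=0$, and the variables of $i$, being mutually adjacent, have $g_j\in\{\rho^t,\rho^{t+1}\}$ for some $t$. Take $f_i=\rho^t(1+\rho)/2$. Then

$$\nu|g_j-f_i|=\nu\rho^t(1-\rho)/2=f_i. \qquad\square$$

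**Proof of Theorem 1.** Take $f$ and $g$ from Lemma 2 with $r=r(x)$. Write each equality as two inequalities and give both the same $f_i$. Since $\mu\sum_j|F_{ij}|\le\nu$, inequality (9) implies (7), and Lemma 1 gives (5).

Next, $r(0)\le|Fp|\le\|F\|_\infty\,\hat p$. Hence $[r(0)]_j\le\|F\|_\infty[\hat p]_j$, and (6) follows from (5). □

**Remark 2.** The bound (5) is attained. Let $\nu>1$, $T\ge1$ and $0\le R_0\le\dots\le R_T$, and put $R_t=R_T$ for $t>T$. There are a system with $\mu\|F\|_\infty=\nu$, a point $x$ and a variable $j$ such that the maxima in (4) equal $R_t$ and every $p\in S$ satisfies $|x_j-p_j|\ge\mu[r(x)]_j$.

**Proof of Remark 2.** Let $Ex\le0$ be the system

$$(1-\rho)x_0\le0,\qquad x_l-\rho x_{l-1}\le0\quad(l=1,\dots,T). \tag{10}$$

We have $E^{-1}\ge0$, $Ee=(1-\rho)e$ and $\|E\|_\infty=1+\rho$. The point $x-E^{-1}r(x)$ is always feasible, so $\mu=1/(1-\rho)$ is an error constant, and $\mu\|E\|_\infty=\nu$.

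Choose $x$ with $(Ex)_{T-t}=R_t$ for $0\le t\le T$. Constraint $T-t$ has distance $t$ from variable $T$. Every feasible $p$ satisfies $p\le0$, so

$$x_T-p_T\ge x_T=\sum_{t<T}\rho^tR_t+\frac{\rho^TR_T}{1-\rho}=\mu[r(x)]_T. \qquad\square$$

Lemma 1 also applies to dense matrices and to nonlinear constraints.

**Corollary 1.** Let $\mu$ be as in Theorem 1. Let $\omega$ be a pseudometric on the disjoint union of the constraints and the variables, with

$$\theta:=\mu\max_i\sum_j|F_{ij}|\big(\exp\omega(i,j)-1\big)<1.$$

Then for each $x$ there is a $p\in S$ such that

$$|x_j-p_j|\le\frac{\mu}{1-\theta}\max_i\ r_i(x)\exp(-\omega(i,j)),\qquad j=1,\dots,n.$$

**Proof.** For a constraint or variable $a$, put $G(a)=(1-\theta)^{-1}\max_i r_i(x)\exp(-\omega(i,a))$. Take $f_i=G(i)$ and $g_j=G(j)$. Then $r_i(x)\le(1-\theta)f_i$. The triangle inequality gives $|g_j-f_i|\le f_i(\exp\omega(i,j)-1)$. Hence (7) holds. □

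For example, suppose $\sum_j|F_{ij}|(1+|i-j|)^\alpha\le M$ for all $i$, where $\alpha\ge1$. The choice $\omega(i,j)=\alpha\ln\big(1+|i-j|/(2\mu M)\big)$ gives $\theta\le1/2$, by convexity of the $\alpha$th power. Thus polynomial decay of the matrix passes to the correction. For inverses of matrices, results of this type go back to Jaffard [11].

**Corollary 2.** Let $\varphi$, $S$ and $\mu$ be as in Lemma 1, with no $\varphi_i$ constant. Say that a variable occurs in constraint $i$ if $\varphi_i$ depends on it. Suppose the subgradients named in Lemma 1 satisfy $\|\xi\|_1\le L$, and let $\nu=\max\{1,\mu L\}$. Then for each $x$ some $p\in S$ satisfies (5).

**Proof.** A subgradient of $\varphi_i$ vanishes on the variables that do not occur in constraint $i$. Hence (9) again implies (7). □

We now return to (1) and allow arbitrary monotonic norms. For $p\in S$, let $Y(p)$ be the cone of multipliers $y$ that are nonnegative on the inequalities active at $p$, zero on the other inequalities, and unrestricted on the equalities. The normal cone of $S$ at $p$ is $F^TY(p)$. For all $x$, all $y\in Y(p)$ and all $i$,

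$$y_iF_i(x-p)\le|y_i|\,r_i(x). \tag{11}$$

**Lemma 3.** Let $\mu$ be an error constant for a pair of monotonic norms. Let $p\in S$, $u\in F^TY(p)$ and $f>0$. There is a $y\in Y(p)$ such that

$$F^Ty=u,\qquad\|f\circ y\|_*\le\mu\,\|F^T(f\circ y)\|_*.$$

**Proof.** Let $M=\{y\in Y(p)\mid F^Ty=u\}$. Fix $y^0\in M$ and $R>(\max f/\min f)\|y^0\|_*$. Put

$$M_R=\{y\in M\mid\|y\|_*\le R\},\qquad \Xi(y)=\{\xi\mid\|\xi\|\le1,\ \xi^T(f\circ y)=\|f\circ y\|_*\}.$$

Apply Kakutani's fixed point theorem to the map

$$(y,\xi)\mapsto\Big(\operatorname*{argmin}_{y'\in M_R}\xi^Ty'\Big)\times\Xi(y)$$

on the product of $M_R$ and the unit ball. We obtain $y$ and $\xi\in\Xi(y)$ such that $y$ minimizes $\xi^Ty'$ over $M_R$.

Each product $\xi_iy_i$ is nonnegative. Otherwise, changing the sign of $\xi_i$ would increase $\xi^T(f\circ y)$ without changing $\|\xi\|$. Hence

$$\frac{\min f}{\max f}\,\|y\|_*\le\xi^Ty\le\xi^Ty^0\le\|y^0\|_*.$$

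Thus $\|y\|_*<R$, and $y$ minimizes $\xi^Ty'$ over all of $M$.

By linear programming duality there is a $v$ with $F_iv\le\xi_i$ on the active inequalities, and with $F_iv=\xi_i$ on the equalities and wherever $y_i\ne0$. For small $\tau>0$ we then have $r(p+\tau v)\le\tau|\xi|$. So some $z\in S$ satisfies $\|p+\tau v-z\|\le\mu\tau$. Put $\tilde y=f\circ y\in Y(p)$. By (11), $\tilde y^TF(z-p)\le0$, and therefore

$$\tau\|\tilde y\|_*=\tau\,\tilde y^TFv\le\tilde y^TF(p+\tau v-z)\le\mu\tau\,\|F^T\tilde y\|_*. \qquad\square$$

A *labeling* assigns integers $\ell_j$ to the variables so that the labels of adjacent variables differ by at most one. Let $t_i$ be the least label in constraint $i$. Write $F=F^0+F^1$, where $F^0$ contains the entries with $\ell_j=t_i$ and $F^1$ those with $\ell_j=t_i+1$. For $\lambda>0$ put

$$P=\operatorname{diag}(\lambda^{\ell_j}),\qquad Q=\operatorname{diag}(\lambda^{t_i}),\qquad F(\lambda)=F^0+\lambda F^1,\qquad F'=F^0-F^1.$$

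**Lemma 4.** We have $\|F'\|=\|F\|$, $\|F^1\|\le\|F\|$, and

$$FP=QF(\lambda),\qquad F(\lambda)=\frac{1+\lambda}{2}F+\frac{1-\lambda}{2}F'. \tag{12}$$

**Proof.** The identities hold entry by entry. The matrix $F'$ arises from $F$ by multiplying row $i$ by $(-1)^{t_i}$ and column $j$ by $(-1)^{\ell_j}$. Sign changes preserve monotonic norms, so $\|F'\|=\|F\|$. Finally, $F^1=(F-F')/2$. □

**Theorem 2.** Let $\mu$ be an error constant of (1) for any pair of monotonic norms. Fix a labeling and $\rho<\lambda\le1$, and put

$$\kappa=\tfrac12\big(1+\lambda-\nu(1-\lambda)\big)>0.$$

For each $x$ there is a $p\in S$, depending on the labeling and on $\lambda$, such that

$$\|P^{-1}(x-p)\|\le\frac{\mu}{\kappa}\,\|Q^{-1}r(x)\|. \tag{13}$$

If $r(0)\neq0$, then also

$$\frac{\|P^{-1}(x-p)\|}{\|P^{-1}p\|}\le\frac{\nu}{\kappa}\,\frac{\|Q^{-1}r(x)\|}{\|Q^{-1}r(0)\|}. \tag{14}$$

**Proof.** Assume $x\notin S$, and let $p\in S$ minimize $\|P^{-1}(x-p)\|$. By separation there is a $u\in F^TY(p)$ with $\|Pu\|_*=1$ and $u^T(x-p)=\|P^{-1}(x-p)\|$. Take $y$ from Lemma 3 with $f_i=\lambda^{t_i}$, and put $\tilde y=Qy$. By Lemma 4,

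$$1=\|F(\lambda)^T\tilde y\|_*\ge\frac{1+\lambda}{2}\|F^T\tilde y\|_*-\frac{1-\lambda}{2}\|F\|\,\|\tilde y\|_*\ge\frac{\kappa}{\mu}\|\tilde y\|_*.$$

By (11), $u^T(x-p)\le\|\tilde y\|_*\|Q^{-1}r(x)\|$. This proves (13).

Since $\|F(\lambda)\|\le\|F\|$ by (12),

$$\|Q^{-1}r(0)\|\le\|Q^{-1}Fp\|=\|F(\lambda)P^{-1}p\|\le\|F\|\,\|P^{-1}p\|.$$

Together with (13) this gives (14). □

**Remark 3.** For $\lambda=1$, inequalities (13) and (14) are (2) and (3). In a connected graph, labeling each variable by its distance from the violated constraints shows that the part of $x-p$ at distance $t$ or more has norm at most $(\mu/\kappa)\lambda^t\|r(x)\|$.

The threshold $\rho$ is exact for every $\nu>1$ in every $s$-norm, $1\le s\le\infty$. Replace the first constraint of (10) by $x_0\le0$. Then $\|E\|_s\le1+\rho$, and $\mu=1/(1-\rho)\ge\|E^{-1}\|_s$ is an error constant. For $0<\lambda\le\rho$, take $\ell_l=l$ and $(Ex)_l=\lambda^l$. Then $Q^{-1}r(x)\le e$, whereas $\lambda^{-l}(x_l-p_l)\ge l+1$ for every $p\in S$. So (13) cannot hold with any constant independent of $T$.

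We next show that ordinary nearest points, which do not depend on a labeling, satisfy a componentwise bound.

**Theorem 3.** Let $1\le s<\infty$, let $\mu$ be an error constant of (1) for the $s$-norms, and let $p$ be any point of $S$ nearest to $x$ in the $s$-norm.

(a) With $\lambda=4s\nu/(4s\nu+1)$, every $j$ satisfies

$$|x_j-p_j|\le2\mu\Big(\sum_i\lambda^{s\operatorname{dist}(i,j)}\,r_i(x)^s\Big)^{1/s}.$$

(b) If $s=2$, then for every $\lambda\in(\rho,1)$ and every $j$,

$$|x_j-p_j|\le\frac{4\lambda\mu}{(1+\lambda)^2-\nu^2(1-\lambda)^2}\Big(\sum_i\lambda^{2\operatorname{dist}(i,j)}\,r_i(x)^2\Big)^{1/2}.$$

**Proof.** The nearest point problem splits over the components of the graph, and each component inherits (2). So assume that the graph is connected and that $z=x-p\ne0$. Label each variable by its distance from $j$, so that $t_i=\operatorname{dist}(i,j)$. Write $r=r(x)$. Identity (12) for $1/\lambda$ gives $QF=F(1/\lambda)P$. Hence, by (11), every $\tilde y\in Y(p)$ satisfies

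$$\tilde y^TF(1/\lambda)Pz\le\|\tilde y\|_*\,\|Qr\|. \tag{15}$$

(a) Optimality of $p$ gives a nonzero $u\in F^TY(p)$. For $s>1$ we may take $u_l=|z_l|^{s-1}\operatorname{sign}z_l$. For $s=1$ we may take $\|u\|_\infty=1$ and $u_lz_l=|z_l|$. In both cases $\tilde u=P^{s-1}u$ satisfies $\tilde u^TPz=\|\tilde u\|_*\|Pz\|$.

Take $y$ from Lemma 3 with $f_i=\lambda^{(s-1)t_i}$, and put $\tilde y=Q^{s-1}y$. By (12), $\tilde u=F(\lambda^{s-1})^T\tilde y$. Set

$$\eta=\nu(1-\lambda^{s-1}),\qquad\eta'=\nu(\lambda^{-1}-\lambda^{s-1}).$$

Our choice of $\lambda$ gives $\eta\le(s-1)/(4s)$ and $\eta'=\eta+1/(4s)$. Thus $\eta+\eta'<1/2$.

Lemma 3 and $\|F^1\|\le\|F\|$ give $(1-\eta)\|\tilde y\|_*\le\mu\|\tilde u\|_*$. By (15),

$$\|\tilde u\|_*\|Pz\|=\tilde y^TF(\lambda^{s-1})Pz\le\|\tilde y\|_*\Big(\|Qr\|+\frac{\eta'}{\mu}\|Pz\|\Big).$$

Combining the two inequalities yields $(1-\eta-\eta')\|Pz\|\le\mu\|Qr\|$. Since $(Pz)_j=z_j$, part (a) follows.

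(b) Here $z\in F^TY(p)$. Take $y$ from Lemma 3 with $u=z$ and $f_i=\lambda^{t_i}$. Put

$$\tilde y=Qy,\qquad a=F^T\tilde y,\qquad a'=F'^T\tilde y.$$

Then $\|\tilde y\|\le\mu\|a\|$ and $\|a'\|\le\nu\|a\|$. By (12),

$$Pz=\frac{(1+\lambda)a+(1-\lambda)a'}{2},\qquad F(1/\lambda)^T\tilde y=\frac{(1+\lambda)a-(1-\lambda)a'}{2\lambda}.$$

The cross terms cancel in the inner product of these vectors. Hence (15) gives

$$\frac{(1+\lambda)^2-\nu^2(1-\lambda)^2}{4\lambda}\,\|a\|^2\le\mu\,\|a\|\,\|Qr\|.$$

Finally, $a_j=z_j$, because $t_i=0$ for every constraint containing $j$. □

Changing norms by their usual equivalence, as in Corollary 1 of [14], costs a power of the dimension. We can replace this cost by a measure of the growth of the graph. Let $V(t)$ bound both the number of variables within distance $t$ of any constraint and the number of constraints within distance $t$ of any variable. Put

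$$\Gamma(\lambda)=(1-\lambda)\sum_{t\ge0}\lambda^tV(t).$$

**Corollary 3.** Let $\mu_s$ be the least error constant of (1) for the $s$-norms, and let $\nu_s=\mu_s\|F\|_s$. For $1\le s<\infty$ and $1\le q\le\infty$,

$$\mu_s\le\Gamma\Big(\frac{\nu_\infty-1}{\nu_\infty+1}\Big)^{1/s}\mu_\infty,\qquad\mu_q\le2\,\Gamma\Big(\frac{4s\nu_s}{4s\nu_s+1}\Big)\,\mu_s.$$

In particular, if $V(t)\le K(t+1)^D$ for all $t$, with $D$ a positive integer, then

$$\mu_s\le\big(K\,D!\,\nu_\infty^D\big)^{1/s}\mu_\infty,\qquad\mu_q\le2K\,D!\,(4s\nu_s+1)^D\mu_s.$$

**Proof.** The matrix $(\lambda^{\operatorname{dist}(i,j)})$ has row and column sums at most $\Gamma(\lambda)$. Its $q$-norm is therefore at most $\Gamma(\lambda)$.

Jensen's inequality gives $[r]_j^s\le\sum_i\rho^{\operatorname{dist}(i,j)}r_i^s$. Summing over $j$ and using (5) proves the first bound. Theorem 3(a) gives $|x_j-p_j|\le2\mu_s\sum_i\lambda^{\operatorname{dist}(i,j)}r_i(x)$, which proves the second.

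Under polynomial growth, $(t+1)^D\le D!\binom{t+D}{D}$ gives $\Gamma(\lambda)\le K\,D!\,(1-\lambda)^{-D}$. □

For linear operators that are bounded below, comparable independence of the norm was proved in [1, 17, 19].

Some growth condition is necessary. On a complete binary tree of depth $T$, impose the first constraint of (10) at the root and the second between each vertex and its parent, with $\rho=3/4$. As in Remark 2, $\nu_\infty\le7$. A unit residual at the root forces an error of at least $4(3/4)^t$ at every vertex of depth $t$. Hence $\mu_1\ge4(3/2)^T$.

We turn to the computation of the condition number for a system $Ax\le b$. For a nonempty set $J$ of rows, consider the linear program

$$\sigma(J)=\min\{\|A_J^Tw\|_1\mid w\ge0,\ e^Tw=1\}. \tag{16}$$

Let $\sigma$ be the least positive value of $\sigma(J)$. By [16, Propositions 1 and 2] and Gordan's theorem, $1/\sigma$ is the least $\infty$-norm error constant valid for all consistent $b$. The corresponding condition number is $\|A\|_\infty/\sigma$.

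When $Ax<0$ is solvable, a single linear program determines this number [14, Theorem 3]. Without that assumption, small subsystems determine it approximately. The next proof combines the localization of lower norms, as in [13], with the random partition of [4].

**Theorem 4.** For an integer $t\ge0$, let $\sigma_t$ be the least positive value of $\sigma(J)$ among sets $J$ whose rows all lie within distance $t$ of a single variable. Then

$$0\le\frac{\sigma_t-\sigma}{\|A\|_\infty}\le\frac{2(1+\ln V(t))}{t+1}. \tag{17}$$

Consequently, fix $\varepsilon>0$ and a growth bound $V$ with $\ln V(t)=o(t)$. For all matrices obeying this bound, the reciprocal condition number $\sigma/\|A\|_\infty$ is determined within $\varepsilon$ by $O(n)$ linear programs of bounded size.

**Proof.** Clearly $\sigma\le\sigma_t$. Choose $\tau$ uniformly from $\{0,\dots,t\}$ and, independently, a uniformly random order of the variables. Assign each variable to the first variable in this order within distance $\tau$ of it, called its center.

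Let $k$ and $l$ occur in a common row. At most $V(t)$ variables lie within distance $t$ of $\{k,l\}$. List them as $c_1,c_2,\dots$ by nondecreasing distance from this pair. Suppose $c_a$ is the first variable in the random order within distance $\tau$ of the pair. Then $k$ and $l$ can have different centers only if the distance of $c_a$ from the pair equals $\tau$. In that event $c_a$ also precedes $c_1,\dots,c_{a-1}$. So $k$ and $l$ have different centers with probability at most

$$\sum_{a\le V(t)}\frac1{(t+1)a}\le\frac{1+\ln V(t)}{t+1}=:\pi.$$

Fix one variable in each row, and give the row the center of that variable. Let $J$ and $w$ attain $\sigma$, and split $w=\sum_cw^c$ according to the centers of the rows. Every nonempty subset of $J$ has a positive value in (16), so $\sigma_te^Tw^c\le\|A^Tw^c\|_1$. Summing over $c$ and applying the triangle inequality in each column gives

$$\sigma_t\le\|A^Tw\|_1+2\sum w_i|A_{il}|,$$

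where the last sum runs over pairs $(i,l)$ with different centers. Taking expectations gives $\sigma_t\le\sigma+2\pi\|A\|_\infty$, which is (17).

Computing $\sigma_t$ takes at most $n2^{V(t)}$ programs (16). Each involves at most $V(t)$ rows and $V(t)V(0)$ columns of $A$. □

## 3. Componentwise Bound for a Linear Program

Consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax\le b, \tag{18}$$

and assume that its dual is feasible. The optimal set $S^*(b)$ is then nonempty for every consistent $b$.

Section 2 applies to the optimality conditions used in [14]. However, their duality gap row usually contains most of the variables and removes the decay. We work instead with the graph of $A$ alone.

By [15] there is a $\mu>0$ with the following property: for all consistent $b,b'$ and all $x\in S^*(b')$, some $p\in S^*(b)$ satisfies

$$\|x-p\|_\infty\le\mu\,\|b-b'\|_\infty. \tag{19}$$

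The least such constant is studied in [5]; see also [12]. Take any such $\mu$, put $\nu=\max\{1,\mu\|A\|_\infty\}$, and define $\rho$ and $[\,\cdot\,]_j$ as before.

**Theorem 5.** For all consistent $b,b'$ and all $x\in S^*(b')$, there is a $p\in S^*(b)$ such that

$$|x_j-p_j|\le\mu\,\big[\,|b-b'|\,\big]_j,\qquad j=1,\dots,n. \tag{20}$$

**Proof.** Put $\Delta=b-b'$, and take $f,g$ from Lemma 2 with $r=|\Delta|$. As in Lemma 1, we may add a small positive constant to all their components and remove it at the end. Thus $f>0$ and

$$|\Delta_i|+\mu\sum_j|A_{ij}|\,|g_j-f_i|\le f_i. \tag{21}$$

Let $\tau$ be the largest number in $[0,1]$ for which some $z\in S^*(b'+\tau\Delta)$ satisfies $|z-x|\le\tau\mu g$. It exists because $S^*$ has closed graph. Suppose $\tau<1$. We show that it can be increased.

Let $I$ be the set of constraints active at $z$. For $h\in R^I$ put

$$Z(h)=\operatorname{argmin}\{c^T\delta\mid A_I\delta\le h\}.$$

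If $A_I\delta\le h$ is solvable and $\|h\|_\infty\le1$, then $Z(h)$ meets the cube $B=\{\delta\mid\|\delta\|_\infty\le\mu\}$. To see this, add $\eta h$ to the active right-hand sides. For small $\eta>0$ the system remains consistent, and (19) gives an optimal $z_\eta$ within $\mu\eta$ of $z$. The constraints outside $I$ remain inactive at $z_\eta$, so $(z_\eta-z)/\eta\in Z(h)\cap B$.

Let $W=\{w\in R^I_+\mid e^Tw=1,\ A_I^Tw=0\}$. By Farkas' lemma, $A_I\delta\le h$ is solvable exactly when $w^Th\ge0$ for all $w\in W$. This holds for $h=\Delta_I$, since any $z'$ with $Az'\le b$ satisfies $A_I(z'-z)\le(1-\tau)\Delta_I$.

For $\delta\in B$ and $i\in I$ define

$$h_i(\delta)=\frac1{f_i}\Big(\Delta_i-\sum_jA_{ij}(g_j-f_i)\delta_j\Big).$$

By (21), $\|h(\delta)\|_\infty\le1$. Also,

$$\Delta_i-A_i(g\circ\delta)=f_i\big(h_i(\delta)-A_i\delta\big). \tag{22}$$

The right-hand side $h(\delta)$ need not be consistent, so we modify it. Put

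$$\alpha(\delta)=\max\big(\{0\}\cup\{-w^Th(\delta)\mid w\in W\}\big),\qquad\bar h(\delta)=\frac{h(\delta)+\alpha(\delta)e}{1+\alpha(\delta)}.$$

Then $\bar h(\delta)$ is consistent, has norm at most one, depends continuously on $\delta$, and satisfies $\bar h(\delta)\ge h(\delta)$. The map $\delta\mapsto Z(\bar h(\delta))\cap B$ has nonempty convex values and closed graph. By Kakutani's theorem it has a fixed point $\delta$. Write $h,\bar h,\alpha$ for the values at this point.

We claim that $\alpha=0$. Otherwise take $w\in W$ with $w^Th=-\alpha$. Then $w^T(\bar h-A_I\delta)=0$, so $A_i\delta=\bar h_i$ wherever $w_i>0$. By (22),

$$w^T\Delta_I=\sum_iw_if_i(h_i-\bar h_i)\le-\alpha\min_i f_i<0.$$

This contradicts the solvability of $A_I\delta\le\Delta_I$.

Hence $\delta\in Z(h)$. By (22), the slacks of $g\circ\delta$ for the right-hand side $\Delta_I$ are positive multiples of the slacks of $\delta$ for $h$. They are therefore nonnegative and complementary to the same dual feasible vector. So $g\circ\delta\in Z(\Delta_I)$, and for small $\eta>0$,

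$$z+\eta\,g\circ\delta\in S^*\big(b'+(\tau+\eta)\Delta\big).$$

Since $|g\circ\delta|\le\mu g$, this contradicts the choice of $\tau$. Thus $\tau=1$, which proves (20). □

Theorem 5 requires neither uniqueness nor nondegeneracy. It is attained by maximizing $e^Tx$ subject to $Ex\le b$, with $E$ from (10), since the optimal solution is then $E^{-1}b$. It also bounds the error of an arbitrary primal point once a dual feasible point is known.

**Corollary 4.** Let (18) be feasible, let $x\in R^n$, and let $w\ge0$ satisfy $A^Tw+c=0$. Put $r_i=|A_ix-b_i|$ if $w_i>0$, and $r_i=(A_ix-b_i)_+$ otherwise. Then some optimal solution $p$ satisfies $|x_j-p_j|\le\mu[r]_j$ for all $j$. Whenever $[(-b)_+]_j>0$,

$$\frac{|x_j-p_j|}{[\hat p]_j}\le\nu\,\frac{[r]_j}{[(-b)_+]_j}.$$

**Proof.** Put $b'_i=A_ix$ if $w_i>0$, and $b'_i=\max\{b_i,A_ix\}$ otherwise. Complementary slackness gives $x\in S^*(b')$, and $|b-b'|=r$. Apply Theorem 5. The relative bound follows from $(-b)_+\le\|A\|_\infty\,\hat p$. □
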